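# A sharp iterated-logarithm threshold for the relaxation parameters of a KM-type algorithm with finitely many linear nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Krasnoselski–Mann (KM) type algorithm of Khairoowala, Husain and Furkan is built on a product of relaxed mappings $(1-\delta_m)I+\delta_mT_i$. We ask how fast a parameter $\delta_m$ common to all factors may approach $0$ or $1$. For nonexpansive mappings of a real Hilbert space with a common fixed point, we show that $\sum\delta_m(1-\delta_m)=\infty$ gives weak convergence of the iterated products. For one linear mapping this condition is known to give norm convergence. For two or more it does not, and we find the exact margin that is needed. If $\eta_m\in(0,\frac12]$ is nonincreasing, then norm convergence holds for all finite linear nonexpansive families and all $\delta_m\in[\eta_m,1-\eta_m]$ if and only if
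$$\sum_{m\ge2}\frac{\sqrt{\eta_m}}{m\log m}=\infty .$$
Thus the margin $(\log\log m)^{-p}$ suffices exactly when $p\le2$. The counterexample uses two orthogonal operators and parameters that follow Rudin–Shapiro signs. For linear mappings, norm convergence also holds when $1-\delta_m$ is nonincreasing, doubling and not summable. The results pass to the inertial algorithm with a constant outer parameter and summable inertial and hierarchical terms; the norm statements require a trivial split step.

*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J25; 47A35.

*Keywords.* Krasnoselski–Mann iteration, product of averaged mappings, hierarchical fixed point problem, norm convergence, Rudin–Shapiro polynomials.

## 1. Introduction

Throughout, $\Xi$ and $\Xi'$ are real Hilbert spaces and $\mathrm F(T)$ is the fixed point set of $T$. The metric projection onto a nonempty closed convex set $C\subset\Xi$ is denoted by $P_C$. A mapping $\mathcal A:C\to\Xi$ is *$l$-strictly pseudocontractive*, where $0\le l<1$, if
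$$\|\mathcal Ap-\mathcal Aq\|^2\le\|p-q\|^2+l\|(I-\mathcal A)p-(I-\mathcal A)q\|^2\qquad(p,q\in C).$$

Take such mappings $\mathcal A_1,\dots,\mathcal A_N$, with constants $l_i$ and $F=\bigcap_i\mathrm F(\mathcal A_i)\ne\emptyset$, and a nonexpansive $S:\Xi\to\Xi$. The *hierarchical fixed point problem*, which goes back to Moudafi and Maingé [17], asks for $q\in F$ with
$$\langle q-Sq,q-p\rangle\le0\qquad(p\in F).\tag{1.1}$$
We write $\Phi$ for its solution set.

Moudafi's *split monotone variational inclusion problem* [16] asks for $q\in\Xi$ with
$$0\in h_1(q)+M_1(q),\qquad 0\in h_2(Bq)+M_2(Bq).\tag{1.2}$$
Here $B:\Xi\to\Xi'$ is bounded and linear, $M_1,M_2$ are maximal monotone, and $h_1,h_2$ are everywhere defined and $b$-inverse strongly monotone. For $0<\lambda<2b$ and $0<\gamma<\|B\|^{-2}$, put
$$U_j=(I+\lambda M_j)^{-1}(I-\lambda h_j),\qquad V=U_1\big(I+\gamma B^*(U_2-I)B\big).$$
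If the solution set $\Omega$ of (1.2) is nonempty, then $V$ is averaged and $\mathrm F(V)=\Omega$ [16].

Moudafi [15] introduced a KM iteration for (1.1) with $N=1$, and Kazmi, Ali and Furkan [10] combined it with a split step. Khairoowala, Husain and Furkan [11] then proposed
$$\begin{cases}w_m=x_m+\vartheta_m(x_m-x_{m-1}),\\ y_m=(1-\alpha_m)w_m+\alpha_m\big(\tau_mSw_m+(1-\tau_m)\mathcal A_N^m\cdots\mathcal A_1^mw_m\big),\\ x_{m+1}=Vy_m,\end{cases}\tag{1.3}$$
where
$$\mathcal A_i^m=(1-\delta_m^i)I+\delta_m^iT_i,\qquad T_i=P_C\big(\xi_iI+(1-\xi_i)\mathcal A_i\big)P_C,\qquad l_i\le\xi_i<1.$$
We have added the right-hand factor $P_C$ because $w_m$ may leave $C$. Each $T_i$ is nonexpansive and $\mathrm F(T_i)=\mathrm F(\mathcal A_i)$ [21]. Since $C=\Xi$ and $\xi_i=l_i=0$ are allowed, every nonexpansive family with a common fixed point occurs.

The theorem in [11] admits all $\delta_m^i\in(0,1)$. Its proof uses cluster points of these parameters inside $(0,1)$, whereas in its numerical example they tend to $1$. This suggests a question: **how fast may the relaxation parameters approach the endpoints?**

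We study this question for a parameter common to all factors. Let $T_1,\dots,T_N:\Xi\to\Xi$ be nonexpansive with $F=\bigcap_i\mathrm F(T_i)\neq\emptyset$. Fix $\alpha\in(0,1]$ and set
$$\Pi(\delta)=\big((1-\delta)I+\delta T_N\big)\cdots\big((1-\delta)I+\delta T_1\big),\qquad E(\delta)=(1-\alpha)I+\alpha\Pi(\delta).$$
The fixed point part of (1.3) is
$$x_{m+1}=E(\delta_m)x_m,\qquad \delta_m\in(0,1).\tag{1.4}$$

For $N=1$ and $\alpha=1$ the answer is known. The condition
$$\sum_m\delta_m(1-\delta_m)=\infty\tag{1.5}$$
of Groetsch [8] and Reich [18] gives weak convergence. For a linear mapping, Baillon, Bruck and Reich [1] proved norm convergence with a constant parameter. Bauschke and Gao [4] allowed $\delta_m\in[\eta,1-\eta]$, and Bartz, Bauschke and Gao [2] showed that (1.5) suffices. In all these results the iteration operators commute.

For $N\ge2$, the weak convergence theory of Combettes [5] and Combettes and Yamada [6] applies when the parameters stay away from the endpoints. Norm convergence is known for linear mappings with a constant parameter [1] and for quasi-periodic products of orthogonal projections [20]. It can fail for three orthogonal projections applied in an unrestricted order [13, 14]. In (1.4), however, the order is cyclic and all mappings receive the same weight.

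We prove that (1.5) is still the exact condition for weak convergence when $N\ge2$ (Theorem 3.1). The theorem of [2], by contrast, does not extend to two mappings. Our main result, Theorem 3.2, determines the nonincreasing margins that guarantee norm convergence for linear families. Even the margin $1/\log m$ is too small. Theorem 3.3 shows that regular monotone parameters, such as those in the example of [11], may approach $1$ much faster.

Three borrowed ideas enter the proofs. The comparison of two evolutions in Theorem 3.2(a) is in the spirit of Kato's smooth perturbations [9]. The counterexample uses the complementary sequences of Golay, Shapiro and Rudin [7, 19]. Theorem 3.3 adapts the study of inner products of shifted iterates used for odd mappings in [1].

## 2. Preliminaries

A mapping is *averaged* if it equals $(1-t)I+tT$ with $T$ nonexpansive and $0<t<1$. We write $\beta(\delta)=\delta(1-\delta)$ and use the identity
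$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$
The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $N$ and $\alpha$.

**Lemma 2.1** ([3]).

(a) If $T$ is nonexpansive, $x_m\rightharpoonup q$ and $x_m-Tx_m\to0$, then $Tq=q$.

(b) Let $\Gamma\neq\emptyset$. If $\lim\|x_m-p\|$ exists for every $p\in\Gamma$ and all weak cluster points of $\{x_m\}$ lie in $\Gamma$, then $\{x_m\}$ converges weakly.

(c) If $V$ is averaged, there is $c_V>0$ such that $\|Vx-p\|^2\le\|x-p\|^2-c_V\|x-Vx\|^2$ for all $x$ and all $p\in\mathrm F(V)$.

The following stability property is standard.

**Lemma 2.2.** Let $G_m$ be nonexpansive and $\Gamma$ closed. Suppose that every orbit $z_{m+1}=G_mz_m$, started at any index and any point, converges weakly (in norm) to a point of $\Gamma$. Then so does every sequence with $\sum\|x_{m+1}-G_mx_m\|<\infty$.

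*Proof.* Put $d_k=\sum_{m\ge k}\|x_{m+1}-G_mx_m\|$. The orbit started from $x_k$ at index $k$ stays within $d_k$ of $x_m$. Its limit $p_k$ therefore satisfies $\|p_k-p_j\|\le d_k+d_j$. Hence $p_k\to p\in\Gamma$, and $x_m$ tends to $p$ in the stated sense. ∎

**Lemma 2.3.**

(a) (Abel–Dini [12].) Let $s_k>0$. If $\sum s_k=\infty$, then $\sum_k s_k/\sum_{i\le k}s_i=\infty$. If $\sum s_k<\infty$, then $\sum_k s_k/(\sum_{i\ge k}s_i)^{1/2}<\infty$.

(b) Let $\eta_m>0$ be nonincreasing. Let $m_k\ge2$ be integers such that $\log m_{k+1}/\log m_k$ stays in a compact subset of $(1,\infty)$. Then $\sum_m\sqrt{\eta_m}/(m\log m)$ and $\sum_k\sqrt{\eta_{m_k}}$ converge or diverge together.

Part (b) holds because the sums of $1/(m\log m)$ over $m_k\le m<m_{k+1}$ are bounded above and away from zero.

**Lemma 2.4** ([7, 19]). If $L$ is a power of $2$, there are signs $\sigma_0,\dots,\sigma_{2L-1}\in\{\pm1\}$ such that
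$$P(z)=\sum_{0\le l<L}\sigma_lz^l,\qquad Q(z)=\sum_{L\le l<2L}\sigma_lz^l$$
satisfy $|P(z)|^2+|Q(z)|^2=2L$ for $|z|=1$.

We next estimate the product $\Pi(\delta)$. Put $r(x)=\max_i\|x-T_ix\|$.

**Lemma 2.5.** For $x\in\Xi$, $p\in F$ and $\delta,\delta'\in[0,1]$:

(a) $\|E(\delta)x-p\|^2\le\|x-p\|^2-c\beta(\delta)r(x)^2-\alpha(1-\alpha)\|x-\Pi(\delta)x\|^2$;

(b) $\|\Pi(\delta)x-\Pi(\delta')x\|\le K|\delta-\delta'|\,r(x)$.

If the factors of the second product have individual parameters $\delta^i\in[0,1]$, then (b) holds with $\max_i|\delta-\delta^i|$.

*Proof.* Let $u_0=x$, $u_i=(1-\delta)u_{i-1}+\delta T_iu_{i-1}$ and $d_i=\|u_{i-1}-T_iu_{i-1}\|$. Since $I-T_i$ is $2$-Lipschitz,
$$\big|d_i-\|x-T_ix\|\big|\le2\sum_{j<i}d_j.$$
Thus $r(x)\le2\sum_jd_j$ and $d_i\le3^{i-1}r(x)$. By (2.1), $\|u_N-p\|^2\le\|x-p\|^2-\beta(\delta)\sum_i d_i^2$. One more use of (2.1) gives (a).

Changing the $i$-th parameter to $\delta^i$ adds at most $|\delta-\delta^i|d_i$ to the distance between the two partial products at $x$. This gives (b). ∎

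For linear $T_i$, put
$$D_i=I-T_i,\qquad\rho_i(x)=\langle D_ix,x\rangle^{1/2},\qquad\rho^2=\sum_i\rho_i^2.$$
These are seminorms, and $\rho_i(x)\le\sqrt2\|x\|$. Define the operator polynomial $\Psi$ by $\Pi(\delta)=I+\delta\Psi(\delta)$. For a linear nonexpansive $G$, put $\Delta_G(x)=\|x\|^2-\|Gx\|^2$. This is a nonnegative quadratic form in $x$, and it is concave in $G$.

**Lemma 2.6.** If the $T_i$ are linear, then for $\delta,\delta'\in[0,1]$:

(a) $\Delta_{\Pi(\delta)}(x)$ and $\Delta_{\Pi(\delta)^*}(x)$ are at least $c\beta(\delta)\rho(x)^2$;

(b) $\|\Psi(\delta)x\|+\|\Psi(\delta)^*x\|\le K\rho(x)$;

(c) $|\langle(\Psi(\delta)-\Psi(\delta'))x,y\rangle|\le K|\delta-\delta'|\rho(x)\rho(y)$.

*Proof.* Since $T_i$ and $T_i^*$ are nonexpansive,
$$\|D_ix\|\le\sqrt2\rho_i(x),\qquad\|D_i^*x\|\le\sqrt2\rho_i(x).\tag{2.2}$$
With $u_i$ as above and $g_i=\rho_i(u_{i-1})$, we get
$$\|u_{i-1}\|^2-\|u_i\|^2\ge2\beta(\delta)g_i^2,\qquad \|u_i-u_{i-1}\|\le\sqrt2g_i.$$
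The second inequality gives $\rho_i(x)\le2\sum_jg_j$, and the first then gives (a) for $\Pi(\delta)$. The same argument applies to the adjoint factors in reverse order.

Expanding the product yields
$$\Psi(\delta)=-\sum_iD_i+\sum_{k=2}^N(-1)^k\delta^{k-1}\sum_{i_1<\dots<i_k}D_{i_k}\cdots D_{i_1}.$$
Now (b) follows from (2.2). For $k\ge2$,
$$|\langle D_{i_k}\cdots D_{i_1}x,y\rangle|\le2^{k-2}\|D_{i_1}x\|\|D_{i_k}^*y\|\le2^{k-1}\rho(x)\rho(y).$$
The term $-\sum_i D_i$ does not depend on $\delta$, so (c) follows. ∎

The last lemma will let the relaxation parameter choose a sign.

**Lemma 2.7.** Let $0<\varepsilon^+<\varepsilon^-\le\frac12$ and
$$\kappa=\frac{1-\sqrt{\varepsilon^+/\varepsilon^-}}{1+\sqrt{\varepsilon^+/\varepsilon^-}}.$$
There are a rotation $\Theta\ne\pm I$ of $\mathbb R^2$ and numbers $\mu^\pm,\nu^\pm$, with $|\mu^\pm|\le(\varepsilon^+)^{-1/2}$, such that for $\delta=1-\varepsilon^\pm$
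$$\Theta(1,\mu^\pm)=(\pm\kappa,\nu^\pm),\qquad(1-2\delta)\big((1-\delta)\mu^\pm+\delta\nu^\pm\big)=\mu^\pm.\tag{2.3}$$

*Proof.* With $g=2\sqrt{\varepsilon^+\varepsilon^-}$ and $e=2\varepsilon^\pm$, take
$$\Theta=\frac1{g+1}\begin{pmatrix}g-1&-2\sqrt g\\2\sqrt g&g-1\end{pmatrix},\qquad\mu^\pm=\frac{\sqrt g\,(e-1)}{g+e},\qquad\nu^\pm=\frac{\sqrt g\,(e+1)}{g+e}.$$
Multiplication gives $\Theta(1,\mu^\pm)=\big(\frac{g-e}{g+e},\nu^\pm\big)$, and $\frac{g-e}{g+e}=\pm\kappa$. Also $1-2\delta=e-1$ and $(1-\delta)\mu^\pm+\delta\nu^\pm=\sqrt g/(g+e)$. Finally, $|\mu^\pm|\le g^{-1/2}\le(\varepsilon^+)^{-1/2}$. ∎

## 3. Main result

We begin with weak convergence, for which linearity is not needed.

**Theorem 3.1.** *Let $T_1,\dots,T_N$ be nonexpansive, let $V$ be averaged, and let $\Gamma=F\cap\mathrm F(V)\ne\emptyset$. Assume that $\alpha<1$ or $V=I$. If (1.5) holds, then the sequence $x_{m+1}=VE(\delta_m)x_m$ converges weakly to a point of $\Gamma$. If $V=I$, then also $x_{m+1}-x_m\to0$.*

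*If $N\ge2$ and (1.5) fails, convergence to a point of $\Gamma$ fails for some linear family on $\mathbb R^2$ with $V=I$.*

*Proof.* Write $\beta_m=\beta(\delta_m)$, $r_m=r(x_m)$, $R=\Pi(1)$ and $e(x)=\|x-Rx\|$. By Lemma 2.5(b), $e(x)\le Kr(x)$.

Lemmas 2.1(c) and 2.5(a) show that $\|x_m-p\|$ is nonincreasing for $p\in\Gamma$. They also give $\sum\beta_mr_m^2<\infty$ and $x_{m+1}-E(\delta_m)x_m\to0$. Hence $x_m-Vx_m\to0$, and every weak cluster point lies in $\mathrm F(V)$. If $\alpha<1$, they give $x_m-\Pi(\delta_m)x_m\to0$ as well.

Let $\hat\delta_m=0$ if $\delta_m\le\frac12$, and $\hat\delta_m=1$ otherwise. By Lemma 2.5(b),
$$\|x_{m+1}-VE(\hat\delta_m)x_m\|\le K\beta_mr_m\to0.\tag{3.1}$$
Put $b_m=\sum_{j\ge m}\beta_jr_j^2$ and $s_m=\sqrt{b_m}+1/(m+1)$. By (1.5), $\liminf r_m=0$, so there is a first index $n(m)\ge m$ with $r_{n(m)}\le s_m$. Then
$$\sum_{m\le j<n(m)}\beta_jr_j\le b_m/s_m\to0.\tag{3.2}$$

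*Claim.* Suppose that $m_k\to\infty$, $m_k\le n_k\le n(m_k)$, $x_{m_k}\rightharpoonup q$ and $x_{n_k}\rightharpoonup p\in\Gamma$. If $VE(\hat\delta_j)q=q$ whenever $m_k\le j<n_k$, then $q=p$.

Indeed, (3.1) and (3.2) give $\|x_{n_k}-q\|^2-\|x_{m_k}-q\|^2\le o(1)$. The same difference with $p$ in place of $q$ tends to $0$. Subtracting, we get $2\langle x_{n_k}-x_{m_k},p-q\rangle\le o(1)$, and hence $p=q$.

Now let $x_{m_k}\rightharpoonup q$. We show that $q\in\Gamma$, passing to subsequences when necessary.

*Case 1: $Rq=q$.* Take $n_k=n(m_k)$. A weak limit of $x_{n_k}$ lies in $\Gamma$ by Lemma 2.1(a), and the claim applies.

*Case 2: $\alpha<1$.* Let $n_k$ be the first $n\ge m_k$ for which $\delta_n>\frac12$ or $n=n(m_k)$. In the first event,
$$e(x_n)\le\|x_n-\Pi(\delta_n)x_n\|+K\beta_nr_n.$$
In the second, $e(x_n)\le Ks_{m_k}$. So a weak limit $p$ of $x_{n_k}$ is fixed by $R$, and $p\in\Gamma$ by Case 1. Since $\hat\delta_j=0$ for $m_k\le j<n_k$, the claim gives $q=p$.

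*Case 3: $V=I$.* The function $e$ is $2$-Lipschitz. It does not increase under $E(0)=I$ or $E(1)=(1-\alpha)I+\alpha R$. Thus $e(x_{j+1})\le e(x_j)+K\beta_jr_j$.

Fix $s>0$ and, for large $m$, let $j\le m$ be the last index with $r_j\le s$. Then $j\to\infty$ with $m$, and
$$e(x_m)\le K(s+b_j/s).$$
Hence $e(x_m)\to0$, so $Rq=q$ and Case 1 applies. By (3.1), we also obtain $x_{m+1}-x_m\to0$.

Weak convergence now follows from Lemma 2.1(b).

For the last assertion, let $T_1,T_2$ be the plane rotations through $\pm\pi/2$, and let the other $T_i$ be the identity. Then $F=\{0\}$ and $E(\delta_m)=(1-2\alpha\beta_m)I$. The product of these scalars is positive if $\sum\beta_m<\infty$. ∎

For linear $T_i$, (2.2) shows that every $T_i^*$ fixes $F$ pointwise. Thus $P_Fx_m=P_Fx_0$ in (1.4), and under (1.5) the weak limit is $P_Fx_0$.

**Theorem 3.2.** *Let $N\ge2$ and $\alpha\in(0,1]$, and let $\{\eta_m\}\subset(0,\frac12]$ be nonincreasing.*

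*(a) Suppose that*
$$\sum_{m\ge2}\frac{\sqrt{\eta_m}}{m\log m}=\infty.\tag{3.3}$$
*Then, for all linear nonexpansive $T_1,\dots,T_N$ and all $\delta_m\in[\eta_m,1-\eta_m]$, every sequence (1.4) converges in norm to $P_Fx_0$.*

*(b) Suppose that (3.3) fails. Then there are orthogonal operators $T_1,\dots,T_N$ on a separable Hilbert space, with $F=\{0\}$ and $T_i=I$ for $i>2$, and parameters $\delta_m\in[\frac12,1-\eta_m]$ that tend to $1$ and satisfy (1.5), for which some sequence (1.4) converges weakly but not in norm.*

*Proof of (a).* By the Cauchy–Schwarz inequality, (3.3) implies $\sum\eta_m=\infty$, and hence (1.5). It is therefore enough to show that $\{x_m\}$ is Cauchy. Assume $\|x_0\|\le1$, and write $E_j=E(\delta_j)$ and $\omega=\lim\|x_j\|^2$.

*Step 1: comparison with commuting operators.* Fix $m\ge2$ and put
$$n=m^5,\qquad\eta=\eta_n,\qquad\varepsilon=\tfrac12\sqrt\eta,\qquad\delta_*=1-\varepsilon,\qquad G=\Pi(\delta_*).$$
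For $m\le j<n$, let $s_j=\delta_j/\delta_*\in(0,2)$ and
$$G_j=I+\alpha s_j(G-I)+\alpha(s_j-1)_+(G-I)^2.$$
This is a convex combination of $I,G,G^2$, in which $G$ and $G^2$ have total weight $\alpha\min\{s_j,1\}\ge\alpha\delta_j$. By concavity and Lemma 2.6(a),
$$\Delta_{G_j^*}(y)\ge c\,\delta_j\varepsilon\rho(y)^2,\qquad\Delta_{E_j}(x)\ge c\,\delta_j(1-\delta_j)\rho(x)^2.\tag{3.4}$$
Moreover,
$$E_j-G_j=\alpha\delta_j\big(\Psi(\delta_j)-\Psi(\delta_*)\big)-\alpha(s_j-1)_+(G-I)^2,$$
and $(s_j-1)_+\le4\delta_j|\delta_j-\delta_*|$. Lemma 2.6(b),(c) gives
$$|\langle(E_j-G_j)x,y\rangle|\le K\delta_j|\delta_j-\delta_*|\rho(x)\rho(y).$$
Since $\eta\le1-\delta_j\le1$,
$$\frac{|\delta_j-\delta_*|^2}{(1-\delta_j)\varepsilon}\le\max\Big\{\frac{1-\delta_j}\varepsilon,\frac\varepsilon{1-\delta_j}\Big\}\le\frac2{\sqrt\eta}.$$
Together with (3.4), this yields
$$|\langle(E_j-G_j)x,y\rangle|\le K\eta^{-1/4}\Delta_{E_j}(x)^{1/2}\Delta_{G_j^*}(y)^{1/2}.\tag{3.5}$$

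Define $y_n=x_n$ and, backwards, $y_j=G_j^*y_{j+1}$. Then
$$\langle x_{j+1},y_{j+1}\rangle-\langle x_j,y_j\rangle=\langle(E_j-G_j)x_j,y_{j+1}\rangle.$$
Sum over $j$, and apply (3.5) and the Cauchy–Schwarz inequality. Both sums of $\Delta$'s telescope, so
$$\big|\|x_n\|^2-\langle x_m,y_m\rangle\big|\le K\eta^{-1/4}\big(\|x_m\|^2-\|x_n\|^2\big)^{1/2}.\tag{3.6}$$

*Step 2: the vector $y_m$ is almost fixed.* The operators $G_j^*$ commute with $G^*$. Hence, by Lemma 2.6(b) and (3.4), for $m\le j<n$,
$$\|(I-G^*)y_m\|^2\le\|(I-G^*)y_{j+1}\|^2\le K\rho(y_{j+1})^2\le K\eta^{-3/2}\big(\|y_{j+1}\|^2-\|y_j\|^2\big).$$
Averaging over $j$ gives $\|(I-G^*)y_m\|^2\le K\eta^{-3/2}m^{-5}$. Also
$$c\varepsilon\rho(y_m)^2\le\Delta_{G^*}(y_m)\le2\|(I-G^*)y_m\|.$$
Therefore $\rho(y_m)\le K\eta^{-5/8}m^{-5/4}$. For every $t\le m$ it follows that
$$|\langle x_m-x_t,y_m\rangle|\le\sum_{j<m}\|(E_j^*-I)y_m\|\le Km\rho(y_m)\le K\eta^{-5/8}m^{-1/4}.\tag{3.7}$$

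*Step 3: choice of the intervals.* Let $m_k=2^{5^k}$, so that $m_{k+1}=m_k^5$. By Lemma 2.3(b), $\sum_k\sqrt{\eta_{m_{k+1}}}=\infty$. This remains true after discarding those $k$ with $\eta_{m_{k+1}}<k^{-4}$. On the other hand, $\sum_k(\|x_{m_k}\|^2-\|x_{m_{k+1}}\|^2)\le1$. So along some subsequence,
$$\eta_{m_{k+1}}\ge k^{-4},\qquad\frac{\|x_{m_k}\|^2-\|x_{m_{k+1}}\|^2}{\sqrt{\eta_{m_{k+1}}}}\to0.$$

Let $y^{(k)}$ be the vector $y_m$ constructed for $m=m_k$. Along this subsequence, (3.6) and (3.7) give $\langle x_t,y^{(k)}\rangle\to\omega$ for each fixed $t$. Since $\|y^{(k)}\|\le\|x_{m_{k+1}}\|$,
$$\limsup_k\|x_t-y^{(k)}\|^2\le\|x_t\|^2-\omega.$$
Consequently
$$\|x_t-x_{t'}\|\le(\|x_t\|^2-\omega)^{1/2}+(\|x_{t'}\|^2-\omega)^{1/2},$$
and $\{x_m\}$ is Cauchy. ∎

*Proof of (b).* The idea is as follows. A relaxed shift moves a long smooth pulse with little loss, but eventually disperses it. We lengthen the pulse before this happens. In suitable coordinates the pulse is a train of copies with Rudin–Shapiro signs. The parameters $\delta_m$ remove these signs, and the copies merge into one longer pulse.

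*Step 1: scales.* Let
$$n_1=10,\qquad n_{k+1}=n_k+\lfloor n_k/2\rfloor,\qquad a_k=2^{n_k},\qquad L_k=a_{k+1}/a_k.$$
Then $32\le L_k\le\sqrt{a_k}$. Put
$$\varepsilon_k^+=\max\{\eta_{a_k},k^{-4}\},\qquad\varepsilon_k^-=\sum_{i\ge k}\sqrt{\varepsilon_i^+}.$$
By Lemma 2.3, $\varepsilon_k^-\to0$ and $\sum_k\sqrt{\varepsilon_k^+/\varepsilon_k^-}<\infty$.

We use only indices $k\ge k_0$, where $k_0$ is large. No constant $K$ below depends on $k_0$. We may assume $\varepsilon_k^+<\varepsilon_k^-\le\frac12$. Lemma 2.7 then supplies $\kappa_k,\Theta_k,\mu_k^\pm,\nu_k^\pm$, and for large $k_0$
$$|\mu_k^\pm|\le k^2,\qquad\prod_{k\ge k_0}\kappa_k\ge\tfrac12.$$

*Step 2: the operators.* Let $\mathcal L=\ell^2(\mathbb Z;\mathbb R^2)$ and $(Zx)(j)=x(j-1)$. By a *filter of radius $s$* we mean an orthogonal operator $\sum_{|j|\le s}C_jZ^j$, where the $C_j$ are real $2\times2$ matrices. A filter and its inverse commute with $Z$ and enlarge supports by at most $s$ on each side.

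For a given $k$, take the signs $\sigma_l$ of Lemma 2.4 with $L=L_k$. Put $Y=Z^{a_k}$ and
$$O_k=\frac1{\sqrt{2L}}\begin{pmatrix}P(Y)&-Q(Y)^*\\Q(Y)&P(Y)^*\end{pmatrix},\qquad H_k=\frac1{\sqrt2}\begin{pmatrix}I&Y^{-L}\\I&-Y^{-L}\end{pmatrix}.$$
These are filters of radii $2a_{k+1}$ and $a_{k+1}$, where the orthogonality of $O_k$ follows from Lemma 2.4. Define
$$J_{k_0}=I,\qquad J_{k+1}=H_kO_kJ_k.$$
By induction, $J_k$ has radius $4a_k$ and $O_kJ_k$ has radius $3a_{k+1}$.

Let $p_k=10a_{k+1}$ and $\pi_kx=(O_kJ_kx)(p_k)\in\mathbb R^2$. The coordinates of $\pi_kx$ are inner products of $x$ with two orthonormal vectors supported in
$$I_k=[7a_{k+1},13a_{k+1}].$$
These intervals are pairwise disjoint.

Let $\mathcal M=\ell^2(\{k\ge k_0\};\mathbb R^2)$ and $\Xi=\mathcal L\oplus\mathcal M$, with elements $(x,\zeta)$. Define an orthogonal operator $\Theta$ on $\Xi$ as follows. For each $k$, it applies $\Theta_k$ to the pair $(\pi_kx,\zeta_k)$, separately in each of the two coordinates. It fixes the subspace $\bigcap_k\ker\pi_k$ of $\mathcal L$. Set
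$$T_1=(Z\oplus I)\Theta,\qquad T_2=I\oplus(-I).$$
If $(x,\zeta)$ is fixed by both, then $\zeta=0$. As $\Theta_k\neq\pm I$, it follows that $\pi_kx=0$ for all $k$. Then $Zx=x$, so $x=0$. Thus $F=\{0\}$.

*Step 3: pulses.* Choose $\varphi_k\in C^2(\mathbb R)$ that vanishes outside $(0,a_k)$, equals $1$ on $[a_k^{4/5},a_k-a_k^{4/5}]$, is monotone on the two remaining intervals, and satisfies $|\varphi_k''|\le Ka_k^{-8/5}$. For $t\in\mathbb R$, define elements of $\mathcal L$ by
$$\psi_{k,t}(j)=a_k^{-1/2}\varphi_k(j-t)\,(1,0),$$
$$\tilde\psi_{k,t}(j)=a_{k+1}^{-1/2}\sum_{0\le l<L_k}\varphi_k(j-t-la_k)\,(1,0).$$
Note that $a_k^{4/5}\le a_k/4$. Counting the integers on the flat and sloping parts gives
$$\|\psi_{k,t}\|\ge\tfrac12,\qquad\|\tilde\psi_{k,t}-\psi_{k+1,t}\|\le Ka_k^{-1/10}.\tag{3.8}$$

Fix $k$ and suppress it in the following notation. We have $(O_k\psi_{k,t})(j)=f(j-t)$, where
$$f(u)=(2a_{k+1})^{-1/2}\Big(\sum_{0\le l<L}\sigma_l\varphi_k(u-la_k),\ \sum_{L\le l<2L}\sigma_l\varphi_k(u-la_k)\Big).$$
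Let $\sigma(u)=\sigma_l$ on $[la_k,(l+1)a_k)$ for $0\le l<2L$, and $\sigma(u)=+1$ elsewhere. Put
$$\tilde f(u)=\kappa_k\sigma(u)f(u),\qquad v(u)=\mu_k^{\sigma(u)}f(u).$$
The functions $f,\tilde f,v$ are $C^2$ and vanish outside $(0,2a_{k+1})$. Define
$$X_k(t)=\big((O_kJ_k)^{-1}y_t,\ \zeta_t\big),\qquad y_t(j)=\begin{cases}f(j-t),&j\le p_k,\\ \tilde f(j-t),&j>p_k,\end{cases}$$
where $\zeta_t$ has $k$-th entry $v(p_k-t)$ and all other entries zero.

If $t\le8a_{k+1}$, then $y_t=f(\cdot-t)$. If $t\ge10a_{k+1}$, then $y_t=\tilde f(\cdot-t)$, and so $H_ky_t=\kappa_k\tilde\psi_{k,t}$. In both cases $\zeta_t=0$. Hence
$$X_k(t)=\begin{cases}(J_k^{-1}\psi_{k,t},\,0),&t\le8a_{k+1},\\(\kappa_kJ_{k+1}^{-1}\tilde\psi_{k,t},\,0),&t\ge10a_{k+1}.\end{cases}\tag{3.9}$$

*Step 4: the error in one step.* For $k>k_0$, call $[20a_k,20a_{k+1})$ *stage $k$*. Stage $k_0$ is $[0,20a_{k_0+1})$.

Let $t$ be in stage $k$. The support of the $\mathcal L$-component of $X_k(t)$ lies to the left of $25a_{k+1}<7a_{k+2}$. If $k>k_0$, its left end is at least $16a_k$ when $t\le8a_{k+1}$, by (3.9), and at least $5a_{k+1}$ otherwise. The support therefore misses every $I_i$ with $i\ne k$, and only $\Theta_k$ acts on $X_k(t)$.

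Put $u=p_k-t$ and $\delta=1-\varepsilon_k^{\sigma(u)}$. By the first identity in (2.3), $\Theta$ replaces the pair
$$(y_t(p_k),v(u))=\big(f(u),\mu_k^{\sigma(u)}f(u)\big)\quad\text{by}\quad\big(\tilde f(u),\nu_k^{\sigma(u)}f(u)\big).$$
By the second identity, $E(\delta)X_k(t)$ has the same $\mathcal M$-component as $X_k(t)$. After applying $O_kJ_k$, its $\mathcal L$-component at $j$ is
$$(1-\alpha\delta)g(j-t)+\alpha\delta\,g(j-t-1),$$
where $g=f$ for $j\le p_k$ and $g=\tilde f$ for $j>p_k$.

This differs from $g(j-t-\alpha\delta)$ by at most $\sup|g''|\le Ka_{k+1}^{-1/2}a_k^{-8/5}$. The difference is nonzero for at most $Ka_{k+1}$ integers $j$. Thus
$$\|E(\delta)X_k(t)-X_k(t+\alpha\delta)\|\le Ka_k^{-8/5}+|v(p_k-t-\alpha\delta)-v(p_k-t)|.\tag{3.10}$$
If $t\le8a_{k+1}$, then $f(u)=0$, and (3.10) holds for every $\delta\in[0,1]$.

*Step 5: the parameters and the orbit.* Let $t_0=0$ and $t_{m+1}=t_m+\alpha\delta_m$. While $t_m<20a_{k_0}$, take $\delta_m=\frac12$. Afterwards, when $t_m$ is in stage $k$, take
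$$\delta_m=1-\varepsilon_k^{\sigma(p_k-t_m)}.$$
In the latter case $m\ge t_m\ge a_k$, so
$$\eta_m\le\varepsilon_k^+\le1-\delta_m\le\varepsilon_k^-.$$
Thus $\delta_m\in[\frac12,1-\eta_m]$ and $\delta_m\to1$. Stage $k$ contains between $a_k$ and $Ka_{k+1}$ steps. Since $\varepsilon_k^+\ge k^{-4}$, condition (1.5) holds.

For $t_m$ in stage $k$, put $z_m=\big(\prod_{k_0\le i<k}\kappa_i\big)X_k(t_m)$. The sum of $\|z_{m+1}-E(\delta_m)z_m\|$ over stage $k$ has three contributions.

- The first term of (3.10) contributes at most $Ka_{k+1}a_k^{-8/5}\le Ka_k^{-1/10}$.
- The second term contributes at most the total variation of $v$. This is at most $4k^2L_k(2a_{k+1})^{-1/2}\le Kk^2a_k^{-1/4}$.
- In the last step, $X_k(t)$ is replaced by $\kappa_kX_{k+1}(t)$ at some $t\in[20a_{k+1},20a_{k+1}+1]$. By (3.8) and (3.9), this costs at most $Ka_k^{-1/10}$.

Consequently, for large $k_0$,
$$\sum_m\|z_{m+1}-E(\delta_m)z_m\|\le K\sum_{k\ge k_0}k^2a_k^{-1/10}\le\tfrac18.$$

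Start (1.4) at $x_0=z_0$, which has norm at most $1$. Then $\|x_m-z_m\|\le\frac18$ for all $m$. At the first index of each stage, $\|z_m\|\ge\frac14$ by (3.8) and (3.9). Since $\|x_m\|$ is nonincreasing, $\|x_m\|\ge\frac18$ for all $m$. By Theorem 3.1, however, $x_m\rightharpoonup0$. ∎

The parameters just constructed oscillate. For regular monotone parameters no margin is needed.

**Theorem 3.3.** *Let $T_1,\dots,T_N$ be linear and nonexpansive. Suppose that $\varepsilon_m=1-\delta_m$ is nonincreasing, that $\sum\varepsilon_m=\infty$, and that $\sup_m\varepsilon_m/\varepsilon_{2m}<\infty$. Then every sequence (1.4) converges in norm to $P_Fx_0$.*

*Proof.* In this proof the constants may also depend on $\{\delta_m\}$. Since $\delta_m\ge\delta_0>0$, Theorem 3.1 gives $x_m\rightharpoonup p=P_Fx_0$ and $x_{m+1}-x_m\to0$.

Assume $\|x_0\|\le1$. Put $E_m=E(\delta_m)$, $\omega=\lim\|x_m\|^2$ and $d_m=\|x_m\|^2-\|x_{m+1}\|^2$. Then $\sum d_m\le1$, and $\varepsilon_m\rho(x_m)^2\le Kd_m$ by Lemma 2.6(a). It suffices to prove $\omega=\|p\|^2$.

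For $m\le n$, let $\theta=\delta_m/\delta_n$ and
$$E'=(1-\theta)I+\theta E_n=I+\alpha\delta_m\Psi(\delta_n).$$
We have $0\le1-\theta\le K\varepsilon_m$. Lemma 2.6 gives
$$|\langle(E_m-E')x,y\rangle|\le K\varepsilon_m\rho(x)\rho(y),\qquad\rho(E_mx)+\rho(E'x)\le K\rho(x).$$
It follows that
$$\Delta_{E'}(x_m)=d_m+\langle(E_m-E')x_m,(E_m+E')x_m\rangle\le Kd_m,$$
$$\Delta_{E'}(x_n)=\theta d_n+\theta(1-\theta)\|x_{n+1}-x_n\|^2\le Kd_n\varepsilon_m/\varepsilon_n.$$
Write $x_{m+1}=E'x_m+(E_m-E')x_m$, and apply the Cauchy–Schwarz inequality to the form $\Delta_{E'}$. This gives
$$\big|\langle x_{m+1},(1-\theta)x_n+\theta x_{n+1}\rangle-\langle x_m,x_n\rangle\big|\le K\big(d_md_n\varepsilon_m/\varepsilon_n\big)^{1/2}.\tag{3.11}$$

Fix an integer $H\ge1$ and put $s=\sum_{H\le n<2H}\delta_n$. Let $q_0(n)=\delta_n/s$ for $H\le n<2H$, and $q_0(n)=0$ otherwise. Set $q_m(n)=0$ for $n<H$, and for $n\ge H$ define
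$$q_{m+1}(n)=\Big(1-\frac{\delta_m}{\delta_n}\Big)q_m(n)+\frac{\delta_m}{\delta_{n-1}}q_m(n-1).$$
By induction, $q_m$ is a probability vector supported in $\max\{m,H\}\le n<m+2H$, and $q_m(n)\le\delta_n/s\le K/H$.

Let $u_m=\sum_nq_m(n)x_n$. Since $x_{m+1}-x_m\to0$, we have $\langle x_m,u_m\rangle\to\omega$. Multiply (3.11) by $q_m(n)$, sum over $m$ and $n$, and use the Cauchy–Schwarz inequality. With $S_H=\sum_{m<H}\varepsilon_m$, we obtain
$$\begin{aligned}|\omega-\langle x_0,u_0\rangle|^2&\le\frac KH\sum_{n\ge H}\frac{d_n}{\varepsilon_n}\sum_{\substack{m\ge0\\ n-2H<m\le n}}\varepsilon_m\\&\le K\sum_{n\ge4H}d_n+K\frac{S_H}{H\varepsilon_H}\sum_{H\le n<4H}d_n.\end{aligned}\tag{3.12}$$
The last inequality uses monotonicity and the doubling assumption.

Take $H=2^k$. By Cauchy condensation and Lemma 2.3(a), $\sum_k2^k\varepsilon_{2^k}/S_{2^k}=\infty$, whereas $\sum_k\sum_{2^k\le n<2^{k+2}}d_n\le2$. So the right side of (3.12) tends to $0$ along a subsequence. As $H\to\infty$ we have $u_0\rightharpoonup p$. Hence $\omega=\langle x_0,p\rangle=\|p\|^2$. ∎

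## 4. Consequence

We now return to the inertial algorithm.

**Corollary 4.1.** *Consider (1.3) with $\alpha_m=\alpha\in(0,1)$, $\vartheta_m\ge0$, $\tau_m,\delta_m^i\in(0,1)$ and $\Omega\cap F\ne\emptyset$. Assume that*
$$\sum_m\vartheta_m\|x_m-x_{m-1}\|<\infty,\qquad\sum_m\tau_m<\infty,\qquad\sum_m\max_i|\delta_m^i-\delta_m|<\infty,$$
*where $\{\delta_m\}\subset(0,1)$ satisfies (1.5). Then:*

*(a) $\{x_m\}$ converges weakly to some $q\in\Omega\cap F$.*

*(b) If $\|y_m-w_m\|/\tau_m\to0$, then $q\in\Omega\cap\Phi$.*

*(c) If $V=I$, the $T_i$ are linear, and $\{\delta_m\}$ is as in Theorem 3.2(a) or Theorem 3.3, then $x_m\to q$ in norm. The mapping $S$ need not be linear.*

*Proof.* Write $\Pi_m=\mathcal A_N^m\cdots\mathcal A_1^m$. For $p\in\Omega\cap F$,
$$\|x_{m+1}-p\|\le\|x_m-p\|+\vartheta_m\|x_m-x_{m-1}\|+\tau_m\|Sp-p\|.$$
So $\{x_m\}$ and $\{w_m\}$ are bounded. By Lemma 2.5(b),
$$\|x_{m+1}-VE(\delta_m)x_m\|\le\vartheta_m\|x_m-x_{m-1}\|+\tau_m\|Sw_m-\Pi_mw_m\|+Kr(w_m)\max_i|\delta_m^i-\delta_m|,$$
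and the right side is summable. The parameter conditions of Section 3 survive the deletion of finitely many initial terms. Hence Lemma 2.2 gives (a) and (c).

For (b), note that
$$\frac{w_m-y_m}{\alpha\tau_m}=(I-S)w_m+\frac{1-\tau_m}{\tau_m}(I-\Pi_m)w_m.$$
Take the inner product with $w_m-p$, where $p\in F$. The mappings $I-S$ and $I-\Pi_m$ are monotone, $\Pi_mp=p$, and $w_m\rightharpoonup q$. In the limit we get $\langle p-Sp,q-p\rangle\le0$. Replace $p$ by $q+t(p-q)$, divide by $t$, and let $t\downarrow0$. This gives (1.1). ∎

Condition (3.3) is sharp in (c) as well. Use the data of Theorem 3.2(b) with $S=V=I$, $\vartheta_m=0$ and $\sum\tau_m\le\frac1{32}$. The iterates of (1.3) stay within $2\sum\tau_m\le\frac1{16}$ of those of (1.4). They converge weakly to $0$, but their norms are at least $\frac1{16}$.

## 5. Numerical example

We illustrate the sign switch of Lemma 2.7 with exact values. Take $\varepsilon^-=\frac12$ and $\varepsilon^+=\frac1{32}$. Then
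$$\Theta=\frac15\begin{pmatrix}-3&-4\\4&-3\end{pmatrix},\qquad\Theta(1,0)=\Big(-\frac35,\frac45\Big),\qquad\Theta\Big(1,-\frac32\Big)=\Big(\frac35,\frac{17}{10}\Big).$$
The same pair of operators thus multiplies a passing constant signal by $-\frac35$ when $\delta=\frac12$, and by $+\frac35$ when $\delta=\frac{31}{32}$. Table 1 shows the effect of reducing the margin.

**Table 1.** The sign switch for $\varepsilon^-=\frac12$.

| $\varepsilon^+$ | $\mu^+$ | $\kappa$ | $1-\kappa$ |
|---|---|---|---|
| $1/32$ | $-3/2$ | $3/5$ | $2/5$ |
| $1/512$ | $-15/4$ | $15/17$ | $2/17$ |
| $1/20000$ | $-99/10$ | $99/101$ | $2/101$ |

The loss $1-\kappa$ is of order $\sqrt{\varepsilon^+}$, which accounts for the square root in (3.3). It is paid once per stage, and each stage multiplies $\log m$ by about $\frac32$. This accounts for the weight $1/(m\log m)$.

The example in [11] uses $\delta_m^1=\frac{m+1}{m+2}$ and $\delta_m^2=\frac{m+2}{m+3}$. Their difference is summable, and $\varepsilon_m=1/(m+2)$ satisfies the hypotheses of Theorem 3.3. That example is one-dimensional and has $\xi_i>l_i$. Under the hypotheses of Corollary 4.1, the same relaxation parameters are admissible in every Hilbert space, including the borderline case $\xi_i=l_i$.

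## 6. Conclusion

For products of relaxed nonexpansive mappings with a common fixed point and a common parameter, the classical condition $\sum\delta_m(1-\delta_m)=\infty$ governs weak convergence. Norm convergence for linear mappings behaves differently as soon as there are two factors. A nonincreasing margin $\eta_m$ guarantees it exactly when $\sum\sqrt{\eta_m}/(m\log m)$ diverges.

Our results require the parameters of the factors to agree up to summable errors, and the norm results assume a trivial split step. We have not decided whether the doubling assumption can be removed from Theorem 3.3.
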